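\documentclass[letter,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{pfof}[1]{\vspace{1ex}\noindent{\itshape Proof of #1:}\hspace{0.5em}}{\hfill$\square$\vspace{1ex}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathsf{e}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{\bf Worst-Case Loss of Actuator Authority in Projected Integral Control of Over-Actuated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a plant has more inputs than regulated errors, a projected integral controller with a linear gain moves the input within a slice of the constraint set, and may saturate against a disturbance that the actuators could reject. We determine how much is lost under the best choice of gain and constant input bias. We treat exponentially stable plants with $m$ inputs confined to a convex body, whose equilibrium error is a strongly monotone function of $p$ independent linear combinations of the inputs. This covers all stable linear plants with a DC gain of full row rank. With $p$ integrators, the best low-gain design reaches a translate of the attainable set scaled by $1/\min\{p,m-p+1\}$, and for every $m\ge p$ there is a plant for which no design does better. A refinement involving the asymmetry of the constraint set extends the Kadec--Snobar and K\"onig--Lewis--Lin bounds to non-symmetric convex bodies, with equality for plants built from strongly regular graphs. With $q$ integrators, $p\le q\le m$, the scale $1/(m-q+1)$ is always achievable, and is the best guarantee that depends only on $m-p$ and $q-p$.
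\end{abstract}

\section{Introduction}

A stable plant with $p$ error outputs can be regulated with $p$ integrators, however many inputs it has. For a linear time-invariant (LTI) plant with DC gain $G\in\real^{p\times m}$ of rank $p$, one integrates the negative error slowly into a state $\eta\in\real^p$ and applies $u=K\eta$, where $-GK$ is Hurwitz \cite{Dav}; see \cite{SP20} for nonlinear plants. Every right inverse of $G$ is a valid choice of $K$, and all of them reject all constant disturbances.

Simpson-Porco \cite{SP} carried this design over to inputs confined to an arbitrary convex set $\C$. His damped projected integral (DP-I) controller allows $p\le m$, retains the law $u=K\eta$, and keeps $\eta$ in the preimage of $\C$. The choice of right inverse now matters. The actuators can produce any steady-state effect in
\[
\Y=G\C,
\]
whereas the controller produces only those in $G(\C\cap\range K)$. The example in \cite{SP} has $m=p$, and the two sets then agree. For $m>p$ the first is a projection of $\C$, while the second is the image of a section. We ask \emph{how much of $\Y$ a well-chosen gain is guaranteed to reach}. We allow a constant input bias, and measure the loss by the least factor $\Lambda\ge1$ such that the reached set contains a translate of $\Y/\Lambda$.

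Two lines of work bear on this question. In control allocation \cite{JF} it is well known that a fixed generalized inverse usually misses part of the attainable set \cite{Dur}. One then either optimizes the inverse for the system at hand \cite{OW} or turns to nonlinear allocation. We have not found a worst-case guarantee in that literature. In convex geometry, the case of a centrally symmetric $\C$ is classical: $\Lambda$ is a projection constant (Remark~\ref{Rem:Sym}), and is at most $\sqrt p$ by the Kadec--Snobar theorem \cite{KS}, with a refinement for finite $m$ due to K\"onig, Lewis and Lin \cite{KLL}.

Constraints such as the total flow limit in \cite{SP} are not symmetric, however. For a general $\C$ one can lift a simplex of maximal volume in $\Y$, which gives $\Lambda\le p+2$ \cite{Las}; the same device is used for a related dilation problem in \cite[Cor.~4.4]{PSS}. Simplices cannot give the bound $p$, since some planar bodies require a ratio of $1+\sqrt5/2$ between homothetic inner and outer triangles \cite{FMRWY}. If $\C$ has Minkowski asymmetry $\sigma$, symmetrizing $\C$ gives $\Lambda\le\sigma\sqrt p$, while rounding it by ellipsoids \cite{XF} gives bounds that grow with $m$.

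\smallskip

\emph{Contributions:} We work with stable plants whose equilibrium error is a strongly monotone function of $Gu$, and first identify the disturbances that a low-gain DP-I controller with $q\ge p$ integrators rejects (Proposition~\ref{Prop:Reg}). Our main result (Theorem~\ref{Thm:Main}) is that, with $p$ integrators, the worst-case loss over all convex bodies $\C$ and all $G$ is exactly
\[
\min\{p,\;m-p+1\}.
\]
One redundant actuator can thus cost half of the attainable range, but never more. The same theorem extends the bound of \cite{KLL} to arbitrary asymmetry, and in particular gives $\Lambda\le\sqrt{p\sigma}$. We then show that with $q\le m$ integrators the loss is at most $m-q+1$, and that for each fixed redundancy $m-p$ there are plants which nearly attain this bound for all $q$ at once (Theorem~\ref{Thm:Extra}). As far as we know, these are the first sharp bounds for the problem without a symmetry assumption. A three-pump process serves as an illustration.

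\smallskip

\emph{Notation:} The norm $\|\cdot\|$ is Euclidean, $\ee_i$ is the $i$th coordinate vector, and $\one$ is the vector of ones. A \emph{convex body} is a compact convex set with non-empty interior. Its \emph{asymmetry} $\sigma\ge1$ is the least $s>0$ such that $-(\C-o)\subseteq s(\C-o)$ for some point $o$; such a point is interior to $\C$. One has $\sigma=1$ exactly when $\C$ is centrally symmetric.

\section{Problem Formulation}

\subsection{Plant Class}

The plant is the discrete-time system
\begin{equation}\label{Eq:Plant}
x_{k+1}=f(x_k,u_k,w),\qquad e_k=h(x_k,u_k,w),
\end{equation}
with state $x_k\in\real^n$, error $e_k\in\real^p$, constant disturbance $w\in\mathcal W$, and sampling period $T_{\rm s}$. The input must lie in a convex body $\C\subset\real^m$, where $m\ge p\ge1$. We assume the following, with all constants independent of $w$.
\begin{itemize}
\item[(A1)] $f$ and $h$ are Lipschitz in $(x,u)$ on $\real^n\times\C$.
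\item[(A2)] There is a map $\pi_x(u,w)$, Lipschitz in $u\in\C$, with $\pi_x(u,w)=f(\pi_x(u,w),u,w)$.
\item[(A3)] There are $r_0,c_0>0$ and $\gamma\in(0,1)$ such that, under any constant input $u\in\C$, the deviation $\xi_k=x_k-\pi_x(u,w)$ obeys $\|\xi_k\|\le c_0\gamma^k\|\xi_0\|$ whenever $\|\xi_0\|\le r_0$.
\item[(A4)] There is $G\in\real^{p\times m}$ of rank $p$ such that
\[
h(\pi_x(u,w),u,w)=\phi(Gu,w),
\]
where $\phi(\cdot,w)$ is $L$-Lipschitz and $\mu$-strongly monotone on $\Y=G\C$, with $\mu>0$.
\end{itemize}
Assumptions (A1)--(A3) are a version of the stability hypotheses in \cite{SP}. Assumption (A4) says that in steady state the actuators act through $p$ aggregate quantities. A stable LTI plant with DC gain $G$ of rank $p$ satisfies it with $\phi(y,w)=y+G_ww$, where $G_w$ is the DC gain from $w$. Some constant admissible input zeroes the equilibrium error exactly when $\phi(\cdot,w)$ has a zero in $\Y$, and we call $\Y$ the \emph{attainable set}.

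\subsection{Disturbances Rejected by DP-I Control}

For $p\le q\le m$, a \emph{design of order $q$} is a $q$-dimensional affine subspace $E\subseteq\real^m$ that meets $\C$ and satisfies $GE=\real^p$. We can write $E=u^\circ+\range K$, where $K\in\real^{m\times q}$ satisfies $GK=H:=[\,I_p\;\;0\,]$. The associated controller is
\begin{equation}\label{Eq:DPI}
\begin{aligned}
\eta_{k+1}&=(1-\lambda)\eta_k+\lambda\Proj_\Gamma\big(\eta_k-\tfrac{T_{\rm s}}{T_{\rm i}}H^\T e_k\big),\\
u_k&=u^\circ+K\eta_k,
\end{aligned}
\end{equation}
where $\Proj_\Gamma$ is the Euclidean projection onto the compact set $\Gamma=\{\eta: u^\circ+K\eta\in\C\}$. For $q=p$ this is the controller of \cite{SP}, with the origin of the input space moved to $u^\circ$. For $q>p$, the additional states are moved only by the projection. The \emph{reached set} of the design is
\[
\Y_E=G(\C\cap E).
\]
No other choice of coordinates on $E$, or of the projection metric, can produce a value of $Gu$ outside $\Y_E$. The next result shows that \eqref{Eq:DPI} achieves all of $\Y_E$. For $q=p$ the sufficiency part is essentially the main theorem of \cite{SP}, and we adapt its composite Lyapunov argument.

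\smallskip

\begin{proposition}[\bf Rejected Disturbances]\label{Prop:Reg}
Assume (A1)--(A4), fix a design with its matrix $K$, and let $T_{\rm i}>T_{\rm s}L^2/(2\mu)$. There are $\lambda^\star\in(0,1)$ and $r^\star>0$ with the following property. If $\lambda\in(0,\lambda^\star)$, $w\in\mathcal W$, $\eta_0\in\Gamma$ and $\|x_0-\pi_x(u_0,w)\|\le r^\star$, then the solution of \eqref{Eq:Plant}, \eqref{Eq:DPI} is bounded, $u_k\in\C$ for all $k$, and
\[
e_k\to0\quad\Longleftrightarrow\quad\phi(\cdot,w)\text{ has a zero in }\Y_E.
\]
\end{proposition}

\begin{pfof}{Proposition \ref{Prop:Reg}}
We suppress $w$. Put $\alpha=T_{\rm s}/T_{\rm i}$ and $v_k=\Proj_\Gamma(\eta_k-\alpha H^\T e_k)-\eta_k$, so that $\eta_{k+1}=\eta_k+\lambda v_k\in\Gamma$. Choose $j_0\ge1$ with $c_0\gamma^{j_0}\le\frac12$, and set
\[
W(x,u)=\sum\nolimits_{j=0}^{j_0-1}\|f_u^j(x)-\pi_x(u)\|,
\]
where $f_u^j$ is the $j$th iterate of $f(\cdot,u)$. This function has a Lipschitz constant $\ell\ge1$, and with $\xi=x-\pi_x(u)$ it satisfies $\|\xi\|\le W\le\ell\|\xi\|$. If $W(x,u)\le r_0$, then (A3) gives $W(f_u(x),u)\le W(x,u)-\frac12\|\xi\|$. Hence $W_k=W(x_k,u_k)$ satisfies
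\begin{equation}\label{Eq:Fast}
W_{k+1}\le\beta W_k+\ell\lambda\|Kv_k\|,\qquad\beta=1-\tfrac1{2\ell},
\end{equation}
as long as $W_k\le r_0$. Since $\|Kv_k\|\le\operatorname{diam}\C$, this condition persists for all $k$ if $r^\star=r_0/\ell$ and $\lambda$ is small. The solution is therefore bounded. Also, $\|e_k-\phi(Gu_k)\|\le L_hW_k$, where $L_h$ is the Lipschitz constant of $h$.

Suppose $e_k\to0$. Then $\|v_k\|\le\alpha\|e_k\|\to0$, so $W_k\to0$ by \eqref{Eq:Fast}. Any limit point of $Gu_k$ in the compact set $\Y_E$ is thus a zero of $\phi$.

Conversely, let $\bar\eta\in\Gamma$ satisfy $\phi(Gu^\circ+H\bar\eta)=0$. Write $\tilde\eta_k=\eta_k-\bar\eta$ and $s_k=\|H\tilde\eta_k\|$. The projection inequality reads $(v_k+\alpha H^\T e_k)^\T(\tilde\eta_k+v_k)\le0$. With (A4) and $\lambda\le1$ it gives
\[
\begin{aligned}
&\lambda^{-1}\big(\|\tilde\eta_{k+1}\|^2-\|\tilde\eta_k\|^2\big)\\
&\quad\le-\|v_k\|^2-2\alpha e_k^\T H(\tilde\eta_k+v_k)\\
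&\quad\le-\|v_k\|^2+2\alpha Ls_k\|v_k\|-2\alpha\mu s_k^2\\
&\qquad+2\alpha L_hW_k(s_k+\|v_k\|).
\end{aligned}
\]
The first three terms form a negative definite quadratic, because $\alpha L^2<2\mu$. The last expression is therefore at most $-c_1(s_k^2+\|v_k\|^2)+c_2W_k^2$. By \eqref{Eq:Fast} and convexity, $W_{k+1}^2\le\beta W_k^2+c_3\lambda^2\|v_k\|^2$. The constants $c_1,c_2,c_3>0$ do not depend on $\lambda$ or $w$. If $c_3\lambda<c_1$ and $c_2\lambda<1-\beta$, then $\|\tilde\eta_k\|^2+W_k^2$ decreases at each step by at least a fixed positive multiple of $s_k^2+W_k^2$. Thus $s_k,W_k\to0$, and $e_k\to0$.
\end{pfof}

\subsection{The Loss Factor}

Proposition~\ref{Prop:Reg} reduces our question to a comparison of $\Y_E$ with $\Y$. Define the \emph{loss factor} of a design by
\[
\Lambda(E)=\inf\{t>0:\ \Y\subseteq t\Y_E+y_0\text{ for some }y_0\in\real^p\},
\]
which lies in $[1,\infty]$, and let $\Lambda_q=\Lambda_q(\C,G)$ be its infimum over designs of order $q$. This is the factor by which $\C$ must be enlarged, after a shift, for the controller to reach everything the original actuators could. It is unchanged by invertible affine changes of coordinates. Note that the translation $y_0$ is free; we do not prescribe an operating point at which the scaled copy of $\Y$ is to be centered.

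If $q=p$, then $G$ maps $E$ bijectively onto $\real^p$, with an affine inverse whose linear part is $K$. A set lies in $\Y_E$ exactly when this inverse maps it into $\C$. Consequently
\begin{equation}\label{Eq:Primal}
\Lambda_p=\min_{t>0,\,K,\,b}\{t:\ GK=I_p,\ \ KG\C+b\subseteq t\C\},
\end{equation}
and an optimal design is $E=b/t+\range K$. The minimum exists because $\C$ is compact and $G\C$ has interior, so that $K$ and $b$ are bounded when $t$ is.

If $\C=\{u:Fu\le g\}$, linear programming duality shows that the inclusion in \eqref{Eq:Primal} holds exactly when
\[
ZF=FKG,\qquad Zg+Fb\le tg
\]
for some entrywise non-negative matrix $Z$. For polytopes, the best gain and bias are thus found by one linear program.

\smallskip

\begin{remark}[\bf Symmetric Constraints]\label{Rem:Sym}
If $\C=-\C$, one may take $b=0$ in \eqref{Eq:Primal}. Then $\Lambda_p$ is the least norm of a projection with kernel $\ker G$, in the norm whose unit ball is $\C$. By transposition it is the relative projection constant of $\range G^\T$ in the dual norm. Known results therefore give $\Lambda_2\le4/3$ when $p=2$ \cite{CL,DL}, and $\Lambda_3\le(1+\sqrt5)/2$ when $p=3$ \cite{DL}, for any $m$. These bounds apply in particular to individual actuator limits. \hfill$\square$
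\end{remark}

\section{Sharp Bounds on the Loss Factor}

\subsection{Loss with $p$ Integrators}

The extremal examples use only individual and total flow limits. For integers $1\le d\le N/2$, let
\[
\C_{N,d}=\{u\in[0,1]^N:\ \one^\T u=d\},
\]
regarded as a convex body in its affine hull, which has dimension $m=N-1$. Dropping the slack coordinate $u_N$ identifies it with $\{u\in[0,1]^m: d-1\le\one^\T u\le d\}$, and $\C_{N,1}$ is a simplex. For these sets we specify $G$ as a $p\times N$ matrix that maps the affine hull onto $\real^p$. Eliminating $u_N$ leaves a $p\times m$ matrix of rank $p$ and a constant, which only translates $\Y$.

A $d$-regular graph is \emph{strongly regular} if its adjacency matrix has exactly two eigenvalues $\vartheta\ge0>-\tau$ on $\one^\perp$ \cite{BH}.

\smallskip

\begin{theorem}[\bf Worst-Case Loss]\label{Thm:Main}
Let $\C\subset\real^m$ be a convex body with asymmetry $\sigma$, let $G\in\real^{p\times m}$ have rank $p\ge1$, and write $\Lambda=\Lambda_p(\C,G)$.
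\begin{itemize}
\item[(i)] It holds that
\begin{equation}\label{Eq:Main}
\Lambda\le\min\{p,\;m-p+1\}.
\end{equation}
For every $m\ge p$, equality holds for the simplex $\C_{m+1,1}$ and a suitable $G$.
\item[(ii)] If $m>p$, then
\begin{equation}\label{Eq:Asym}
\frac{\Lambda^2}{p}+\frac{(\Lambda-1)^2}{m-p}\le\sigma,
\end{equation}
and in particular $\Lambda\le\sqrt{p\sigma}$. Equality holds in \eqref{Eq:Asym} when $\C=\C_{N,d}$ and the rows of $G$ are a basis of the $-\tau$ eigenspace of a strongly regular graph with $N$ vertices and degree $d\le N/2$. In that case $\Lambda=p\tau/d$.
\item[(iii)] If $\Lambda=p$, then $\Y$ is centrally symmetric. The converse holds when $\C$ is a simplex.
\end{itemize}
\end{theorem}

\smallskip

Every pair $(\C,G)$ arises from a stable LTI plant, so the equality cases are limitations on DP-I control itself. For $\sigma=1$, solving \eqref{Eq:Asym} for $\Lambda$ gives the bound
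\[
\Lambda\le\big(p+\sqrt{p(m-p)(m-1)}\big)/m
\]
of \cite{KLL}, whose equality cases come from equiangular lines. Strongly regular graphs play the corresponding role here. For instance, the Petersen graph gives $m=9$, $p=4$, $\sigma=7/3$ and $\Lambda=8/3$. By (iii), it is symmetry of $\C$ that helps: under a single total flow limit, a symmetric attainable set forces the largest possible loss.

Our proof follows the pattern of \cite{KLL}, namely trace duality followed by eigenvalue estimates. The additional ingredient is that optimizing over the bias turns the dual solution into an affine map of $\C$ into itself.

\begin{pfof}{Theorem \ref{Thm:Main}}
Steps 1--3 give the upper bounds, and Steps 4 and 5 the equality cases.

\emph{Step \#1 --- Optimality Conditions:} Translate $\C$ so that $-\C\subseteq\sigma\C$. The origin is then interior, and the polar $\C^\circ=\{a: a^\T c\le1\ \text{for all }c\in\C\}$ is compact. By \eqref{Eq:Primal},
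\[
\Lambda=\min_{GK=I_p,\ b}\ \ \max_{a\in\C^\circ,\ c\in\C}\ a^\T(KGc+b).
\]
Let $(K,b)$ be a minimizer. The subdifferential of a maximum of affine functions over a compact family is the convex hull of the active gradients \cite[Sec.~D.4.4]{HL}. There are therefore finitely many pairs $(a_i,c_i)\in\C^\circ\times\C$ with $a_i^\T(KGc_i+b)=\Lambda$, and weights $\omega_i>0$ summing to one, such that
\[
\sum\nolimits_i\omega_ia_i^\T(K'Gc_i+b')=0
\]
for all $b'\in\real^m$ and all $K'$ with $GK'=0$. Varying $b'$ gives
\begin{equation}\label{Eq:Balance}
\sum\nolimits_i\omega_ia_i=0.
\end{equation}
Define $M=\sum_i\omega_ic_ia_i^\T$. Taking $K'=\nu z^\T$ with $\nu\in\ker G$ and $z\in\real^p$ gives $z^\T GM\nu=0$. Hence $\ker G$ is invariant under $M$, and
\[
GM=DG,\qquad D:=GMK.
\]
List the eigenvalues of $M$ so that $\theta_1,\dots,\theta_p$ belong to $D$ and $\theta_{p+1},\dots,\theta_m$ to the restriction of $M$ to $\ker G$. By \eqref{Eq:Balance}, $\tr D=\sum_i\omega_ia_i^\T KGc_i=\Lambda$. Moreover, $\tr M=\sum_i\omega_ia_i^\T c_i\le1$. Thus
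\begin{equation}\label{Eq:Traces}
\sum_{j\le p}\theta_j=\Lambda,\qquad-\sum_{j>p}\theta_j\ge\Lambda-1\ge0.
\end{equation}

\emph{Step \#2 --- Bounding Each Eigenvalue:} Let $\bar c=\sum_i\omega_ic_i$. For $u\in\C$,
\[
\bar c-Mu=\sum\nolimits_i\omega_i(1-a_i^\T u)\,c_i.
\]
The coefficients are non-negative, and they sum to one by \eqref{Eq:Balance}. Therefore
\begin{equation}\label{Eq:Self}
\bar c-M\C\subseteq\C.
\end{equation}
It follows that $M$ maps the symmetric convex body $\C-\C$ into itself. The powers of $M$ are then bounded, and $|\theta_j|\le1$ for all $j$. The two relations in \eqref{Eq:Traces} now give $\Lambda\le p$ and $\Lambda-1\le m-p$, which is \eqref{Eq:Main}.

If $\Lambda=p$, then every eigenvalue of $D$ equals one. The powers $D^k=GM^kK$ are bounded, so $D=I_p$. Applying $G$ to \eqref{Eq:Self} gives $G\bar c-\Y\subseteq\Y$, which proves the first claim of (iii).

\smallskip

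\emph{Step \#3 --- Bounding the Sum of Squares:} Write $M=UV^\T$, where $U$ and $V$ have columns $\sqrt{\omega_i}c_i$ and $\sqrt{\omega_i}a_i$. The matrix $V^\T U$ has the same non-zero eigenvalues as $M$, so Schur's inequality gives
\[
\sum\nolimits_j|\theta_j|^2\le\sum\nolimits_{i,l}\omega_i\omega_l(a_i^\T c_l)^2.
\]
Each number $z=a_i^\T c_l$ lies in $[-\sigma,1]$, and hence satisfies $z^2\le\sigma+(1-\sigma)z$. The weighted mean of these numbers is zero by \eqref{Eq:Balance}. We conclude that $\sum_j|\theta_j|^2\le\sigma$. Applying the Cauchy--Schwarz inequality to the two sums in \eqref{Eq:Traces} yields \eqref{Eq:Asym}.

\smallskip

\emph{Step \#4 --- A Lower Bound for Flow Constraints:} Let $\C=\C_{N,d}$ and $0\in G\C$. Suppose that $A\in\real^{N\times N}$ has all its columns in $\C$, and that $GA=-SG$ for some $S\in\real^{p\times p}$. We claim that
\begin{equation}\label{Eq:Lower}
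\Lambda\ge(\tr S)/d.
\end{equation}
Indeed, an optimal design provides a map $u\mapsto\Lambda^{-1}KGu+b$ of $\C$ into itself, with $GK=I_p$. Since $0\in G\C$, we have $b\in\C$, and so $\one^\T b=d$. The image of the $i$th column of $A$ has a non-negative $i$th coordinate. Summing over $i$ gives
\[
0\le\Lambda^{-1}\tr(KGA)+d=-\Lambda^{-1}\tr S+d.
\]

\emph{Step \#5 --- The Equality Cases:} For (i), let $s=\min\{p,m-p+1\}$, $d=1$ and $N=m+1$, so that $N\ge p+s$. Let row $j$ of $G$ be $(\ee_{2j-1}-\ee_{2j})^\T$ for $j\le s$, and $\ee_{s+j}^\T$ for $s<j\le p$. The point $u'=(\ee_1+\ee_2)/2\in\C$ satisfies $Gu'=0$. As $G$ has rank $p$, it maps the affine hull of $\C$ onto $\real^p$. Let $A$ exchange $\ee_{2j-1}$ and $\ee_{2j}$ for $j\le s$, and send every other $\ee_i$ to $u'$. Then $GA=-\operatorname{diag}(I_s,0)\,G$, and \eqref{Eq:Lower} gives $\Lambda\ge s$.

For the converse in (iii), take $\C=\C_{N,1}$. Subtracting the center of $\Y$ from each column of $G$, we may assume $\Y=-\Y$. We can then choose the columns of $A$ in $\C$ so that $GA=-G$, and \eqref{Eq:Lower} gives $\Lambda\ge p$.

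For (ii), let $A$ be the adjacency matrix and $o=(d/N)\one$. The columns of $A$ lie in $\C_{N,d}$, $Go=0$, and $GA=-\tau G$. Hence $\Lambda\ge\Lambda_*:=p\tau/d$. The identities $\tr A=0$ and $\tr A^2=Nd$ read
\[
d+(m-p)\vartheta=p\tau,\qquad d^2+(m-p)\vartheta^2+p\tau^2=Nd.
\]
They show that $\Lambda_*-1=(m-p)\vartheta/d\ge0$, and that the left side of \eqref{Eq:Asym} equals $N/d-1$ at $\Lambda_*$. On the other hand, for $u\in\C_{N,d}$,
\[
o-\tfrac{d}{N-d}(u-o)=\tfrac{d}{N-d}(\one-u)\in\C_{N,d},
\]
so $\sigma\le N/d-1$. The left side of \eqref{Eq:Asym} is strictly increasing for $\Lambda\ge1$. This forces $\Lambda=\Lambda_*$, and equality in \eqref{Eq:Asym}.
\end{pfof}

\begin{remark}[\bf Order of the Asymmetry Bound]
The estimate $\sqrt{p\sigma}$ has the right order between the symmetric and simplex cases. Take $j$ disjoint copies of a Paley graph on $N_0$ vertices. Each has degree $d=(N_0-1)/2$, and the eigenvalue $-(1+\sqrt{N_0})/2$ with multiplicity $d$ \cite{BH}. Let $\C=\C_{jN_0,d}$, and let the rows of $G$ be a basis of this eigenspace of the union. Then $p=jd$ and $\sigma\le jN_0/d$, so \eqref{Eq:Lower} gives $\Lambda\ge j\sqrt{N_0}/2\ge\sqrt{p\sigma}/2$. \hfill$\square$
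\end{remark}

\subsection{Loss with Additional Integrators}

With $q=m$ integrators nothing is lost. The next result describes how quickly, and how slowly, the loss can fall as $q$ grows from $p$ to $m$.

\smallskip

\begin{theorem}[\bf Value of Additional Integrators]\label{Thm:Extra}
For every convex body $\C\subset\real^m$, every $G\in\real^{p\times m}$ of rank $p$, and every $p\le q\le m$,
\begin{equation}\label{Eq:Extra}
\frac{\Lambda_p}{q-p+1}\le\Lambda_q\le\min\{p,\;m-q+1\}.
\end{equation}
Moreover, the following hold with $\C$ a simplex.
\begin{itemize}
\item[(i)] For each $p$ there is a $G$, with $m=2p-1$, for which the left inequality is an equality whenever $q-p+1$ divides $p$.
\item[(ii)] For each integer $r\ge1$ and each $\varepsilon>0$ there are $m$, $p$ and $G$, with $m-p=r$, such that
\[
\Lambda_q\ge m-q+1-\varepsilon\qquad\text{for all }p\le q\le m.
\]
\end{itemize}
\end{theorem}

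\smallskip

For the plants in (ii), each added integrator lowers the loss by about one. A controller that is a single integrator short of $m$ still loses nearly half of the attainable range. Our construction needs $p$ to be large compared with $r$. It is modelled on the Daugavet phenomenon in Banach spaces, which adds one to the projection constants of subspaces of finite codimension; see \cite{KL}.

\begin{pfof}{Theorem \ref{Thm:Extra}}
We proceed in four steps.

\emph{Step \#1 --- The General Bounds:} Enlarging a design enlarges its reached set, so $\Lambda_q\le\Lambda_p\le p$. Next, append $q-p$ rows to $G$ to obtain a matrix $\tilde G$ of rank $q$. Theorem~\ref{Thm:Main} gives a $q$-dimensional $E$ such that $\tilde G\C$ lies in a translate of $(m-q+1)\tilde G(\C\cap E)$. Deleting the added coordinates shows that $\Lambda(E)\le m-q+1$.

Now let $E$ be any design of order $q$ with $\Lambda(E)<\infty$. Then $\C\cap E$ is a convex body in its affine hull, which has dimension at most $q$ and is mapped by $G$ onto $\real^p$. Theorem~\ref{Thm:Main}, applied within this hull, gives a design $E'\subseteq E$ of order $p$ such that $\Y_E$ lies in a translate of $(q-p+1)\Y_{E'}$. Hence $\Lambda_p\le(q-p+1)\Lambda(E)$, which completes \eqref{Eq:Extra}.

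For (i), take $\C=\C_{2p,1}$ and $(Gu)_j=u_{2j-1}-u_{2j}$. Then $\Y$ is the unit ball of the $1$-norm, so $\Lambda_p=p$ by Theorem~\ref{Thm:Main}(iii). Split $\{1,\dots,p\}$ into $q-p+1$ blocks of size $s=p/(q-p+1)$. Let $E$ consist of those $u$ with $\one^\T u=1$ for which $u_{2j-1}+u_{2j}$ is constant on each block. Then $\dim E=q$, and
\[
\Y_E=\Big\{y:\ s\sum\nolimits_{\text{blocks }I}\max_{j\in I}|y_j|\le1\Big\}\supseteq\Y/s.
\]

\emph{Step \#2 --- A Discrete Mean-Width Inequality:} We turn to (ii). Fix $0<\delta<1/(2r)$, and let $z$ be uniformly distributed on the unit sphere of $\real^r$. Partition the sphere into $J$ measurable cells of diameter at most $\delta$, with probabilities $\omega_j>0$, and let $z_j$ be the mean of $z$ on cell $j$. Then $\sum_j\omega_jz_j=0$. The $z_j$ span $\real^r$, since every unit vector is within $\delta$ of one of them. In particular, $J\ge r+1$.

Let $\psi(y)=\max_{x\in X}y^\T x$ for a non-empty finite set $X\subset\real^r$, and let $\Pi$ be an orthogonal projection matrix. We claim that
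\begin{equation}\label{Eq:Width}
(1-2r\delta)\sum\nolimits_j\omega_j\psi(\Pi z_j)\le\sum\nolimits_j\omega_j\psi(z_j).
\end{equation}
Translating $X$ changes neither side, so assume $0\in X$. Put $R=\max_{x\in X}\|x\|$ and $\bar\psi=\mathbb E\,\psi(z)$. Then
\[
\bar\psi\ge\tfrac R2\,\mathbb E|\ee_1^\T z|\ge\tfrac R2\,\mathbb E(\ee_1^\T z)^2=\tfrac R{2r}.
\]
As $\psi$ is $R$-Lipschitz, the right side of \eqref{Eq:Width} is at least $\bar\psi-\delta R\ge(1-2r\delta)\bar\psi$. Jensen's inequality gives $\sum_j\omega_j\psi(\Pi z_j)\le\mathbb E\,\psi(\Pi z)$. Finally, $\Pi z$ is the midpoint of $z$ and $(2\Pi-I)z$, both of which are uniform on the sphere. Hence $\mathbb E\,\psi(\Pi z)\le\bar\psi$, and \eqref{Eq:Width} follows.

\smallskip

\emph{Step \#3 --- The Plant:} Let $\C=\C_{2J,1}$, with coordinates indexed by $(i,j)\in\{1,2\}\times\{1,\dots,J\}$, so that each cell carries two actuators. Define $B\in\real^{2J\times r}$ by
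\[
(Bx)_{ij}=\omega_jz_j^\T x.
\]
Then $B$ is injective and $\one^\T B=0$. Let the rows of $G$ be a basis of the vectors orthogonal to both $\one$ and $\range B$. Thus $m=2J-1$ and $p=m-r\ge1$. Two points of the hyperplane $\one^\T u=1$ have the same image under $G$ exactly when their difference lies in $\range B$.

\smallskip

\emph{Step \#4 --- Bounding Every Design:} Let $E$ be a design of order $q$ in this hyperplane, and suppose that $\rho\Y+y_0\subseteq\Y_E$ with $\rho>0$. Choose $b$ with $Gb=y_0$ and $\one^\T b=1-\rho$. For each vertex $\ee_{ij}$ of $\C$ there is then $x_{ij}\in\real^r$ with
\begin{equation}\label{Eq:Lift}
\rho\,\ee_{ij}+b-Bx_{ij}\in\C\cap E.
\end{equation}
Let $\psi_i(y)=\max_jy^\T x_{ij}$. Coordinate $(3-i,l)$ of \eqref{Eq:Lift} is non-negative, so $\omega_lz_l^\T x_{ij}\le b_{3-i,l}$ for all $j$ and $l$. Maximizing over $j$ and summing gives
\begin{equation}\label{Eq:Budget}
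\sum\nolimits_{i,l}\omega_l\psi_i(z_l)\le1-\rho.
\end{equation}

Since $GE=\real^p$, we have $\operatorname{span}E+\range B=\real^{2J}$. As $\operatorname{span}E$ has dimension $q+1$, the subspace $\{x:Bx\in\operatorname{span}E\}$ has dimension $q-p$. Let $\Pi$ be the orthogonal projection with this kernel; its rank is $m-q$. There is then a linear map $\Phi:\real^{2J}\to\real^r$ which vanishes on $E$ and satisfies $\Phi B=\Pi$. Applying it to \eqref{Eq:Lift} gives $\Pi x_{ij}=\rho\,\Phi\ee_{ij}+\Phi b$. Using $\sum_j\omega_jz_j=0$, we obtain
\[
\begin{aligned}
\rho(m-q)&=\rho\tr(\Phi B)=\rho\sum\nolimits_{i,j}\omega_jz_j^\T\Phi\ee_{ij}\\
&=\sum\nolimits_{i,j}\omega_jz_j^\T\Pi x_{ij}\le\sum\nolimits_{i,j}\omega_j\psi_i(\Pi z_j).
\end{aligned}
\]
Together with \eqref{Eq:Width} and \eqref{Eq:Budget}, this gives
\[
(1-2r\delta)\,\rho\,(m-q)\le1-\rho.
\]
Since $m-q\le r$, it follows that $1/\rho\ge m-q+1-2r^2\delta$. Choosing $\delta\le\varepsilon/(2r^2)$ proves (ii).
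\end{pfof}

\section{Example: Three-Pump Process}

Consider two tanks, each fed by its own pump, together with a larger third pump that feeds both. A normalized linear model with set-points $w\in\real^2$ is
\[
x_{k+1}=ax_k+(1-a)Gu_k,\qquad G=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},
\]
with $e_k=x_k-w$ and $a\in(0,1)$. Assumptions (A1)--(A4) hold with $\phi(y,w)=y-w$. By Proposition~\ref{Prop:Reg}, a low-gain design tracks exactly the set-points in $\Y_E$.

Suppose first that the pumps have only individual limits, $\C=[0,1]^3$. Then $\sigma=1$, and \eqref{Eq:Asym} gives $\Lambda_2\le4/3$. The pseudoinverse of $G$ with $u^\circ=\frac12\one$ achieves this bound, because each row of
\[
KG=\frac13\begin{bmatrix}2&-1&1\\-1&2&1\\1&1&2\end{bmatrix}
\]
has absolute sum $4/3$. The controller reaches the attainable hexagon scaled by $3/4$.

Now let the pumps share a power supply, so that also $u_1+u_2+u_3\le1$. The constraint set is a simplex, and $\Y=[0,1]^2$ is centrally symmetric. Theorem~\ref{Thm:Main}(iii) gives $\Lambda_2=2$. Whatever its gain and bias, a two-integrator design cannot track all set-points in an axis-parallel square of side greater than $1/2$. That side length is already obtained by switching the third pump off. With a third integrator, $u^\circ=0$ and
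\[
K=\begin{bmatrix}1&0&1\\0&1&1\\0&0&-1\end{bmatrix},
\]
the controller \eqref{Eq:DPI} tracks every set-point in $[0,1]^2$ at sufficiently low gain.

\section{Conclusions}

For stable plants whose equilibrium error is a strongly monotone function of $p$ linear combinations of $m$ inputs, the best DP-I design with $p$ integrators and a constant bias loses a factor of at most $\min\{p,m-p+1\}$ of the attainable range. A single total flow limit can force this loss. The loss is also at most $\sqrt{p\sigma}$ for constraints of asymmetry $\sigma$, and at most $m-q+1$ when $q$ integrators are used. The lower bounds concern controllers whose input stays in an affine subspace, and do not apply to nonlinear allocation.

We have not determined the exact worst case for each triple $p<q<m$. When $q$ is much larger than $p$, that question is related to the approximation of convex bodies by polytopes with few vertices \cite{Nas,HR}. Equilibrium maps that do not factor as in (A4) also remain to be studied.

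\end{document}
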